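# The geometry of approximate and minimum norm solutions that are linear in the right-hand side

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $A$ be a real $m\times n$ matrix of full column-rank. A matrix $G$ is an **isotone inverse** of $A$ if there is a single strictly isotone function $f$ such that, for every $\mathbf b$, the vector $G\mathbf b$ is the unique solution of

$$\min_{\mathbf x}\ f(|A\mathbf x-\mathbf b|).$$

Examples are the **scaled least squares inverses** $(A^TDA)^{-1}A^TD$, with $D$ positive diagonal. We ask whether there are others. Main results:

(a) All isotone inverses of $A$ are limits of scaled least squares inverses if and only if the rows of $A$ can be scaled so that its nonzero maximal minors have equal absolute values.

(b) A left inverse $G$ sufficiently close to a given scaled least squares inverse is isotone if and only if $\operatorname{rank}(S_1G^T,\dots,S_kG^T)=\operatorname{rank}(S_1A,\dots,S_kA)$ for every list of diagonal $\pm1$ matrices $S_i$. Then $f$ can be taken to be a differentiable, strictly convex absolute norm. For almost every $A$, all sufficiently close left inverses qualify.

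(c) If $A$ has integer entries of absolute value at most $2^\beta$, no zero maximal minor, and $m\ge 2(\beta+1)n^2+n$, then such norms give only scaled least squares inverses.

Analogues of (a) are given for minimum norm solutions and for matrices of any rank.

**Key words:** Linear equations. Isotone functions. Scaled least squares solutions. Left inverses. Unimodular matrices. Norm-one projections.

## 0 Notation

**0.1** All matrices are real. $\mathbb R^{m\times n}_r$ is the set of $m\times n$ matrices of rank $r$. We write $R(A)$, $N(A)$ and $A^\dagger$ for the range, null space and Moore–Penrose inverse, and $A_{I*}$, $A_{*J}$, $A_{IJ}$, $\mathbf b_I$ for submatrices and subvectors. The identity matrix is $E$, its columns are $\mathbf e_i$, and $P_V$ is the orthogonal projector on a subspace $V$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, $\operatorname{Lip}$ a Lipschitz constant, and $c\ell$ closure.

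**0.2** $\mathcal D_m$ consists of the $m\times m$ diagonal matrices with positive diagonal entries, and $\mathcal S_m$ of those with diagonal entries $\pm1$.

**0.3** Absolute values and inequalities of vectors are taken entry by entry. A continuous $f:\mathbb R^m_+\to\mathbb R$ is **strictly isotone** if $f(\mathbf x)<f(\mathbf y)$ whenever $\mathbf 0\le\mathbf x\le\mathbf y$ and $\mathbf x\ne\mathbf y$. A norm $\nu$ is **absolute** if $\nu(\mathbf x)=\nu(|\mathbf x|)$. A **smooth norm** here means an absolute norm that is strictly convex and differentiable off the origin. Smooth norms are strictly isotone on $\mathbb R^m_+$.

**0.4** A matrix of rank $r$ is **unimodular** if its nonzero $r\times r$ minors all have the same absolute value. An $m\times n$ matrix, $m\ge n$, is in **general position** if none of its $n\times n$ minors is zero.

**0.5** The **reflected ranks** of $X\in\mathbb R^{m\times n}$ are the numbers

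$$\rho_\Gamma(X):=\operatorname{rank}\,(S_1X,\dots,S_kX),\qquad \emptyset\ne\Gamma=\{S_1,\dots,S_k\}\subset\mathcal S_m . \tag{0.1}$$

For a subspace $K\subset\mathbb R^m$ put $K_\Gamma:=\bigcap_{S\in\Gamma}SK$. Then

$$\dim K_\Gamma=m-\rho_\Gamma(X)\qquad\text{if } K=N(X^T). \tag{0.2}$$

## 1 Introduction

Let $A\in\mathbb R^{m\times n}_n$, and let the equation $A\mathbf x=\mathbf b$ be solved approximately by

$$\min_{\mathbf x}\ f(|A\mathbf x-\mathbf b|), \tag{1.1}$$

with $f$ strictly isotone. If $f$ is a weighted sum of squares, the solution is $G_D\mathbf b$, where

$$G_D:=(A^TDA)^{-1}A^TD,\qquad D\in\mathcal D_m . \tag{1.2}$$

Berg [3], for least squares, and Ben-Tal and Teboulle [1], in general, located the solutions of (1.1) in the convex hull of the basic solutions. Hanke and Neumann [7] described the set of the vectors $G_D\mathbf b$. Miao and Ben-Israel then showed that other functions $f$ add only limit points to this set.

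**Lemma 1.1** ([11, Theorem 2.4]) Fix $A\in\mathbb R^{m\times n}_n$ and $\mathbf b$. For any strictly isotone $f$, the solutions of (1.1) belong to $c\ell\,\{G_D\mathbf b: D\in\mathcal D_m\}$. □

The scalings in Lemma 1.1 depend on $\mathbf b$. In general they must, because the solution of (1.1) is not linear in $\mathbf b$. Is this the only obstacle? *If the solution of (1.1) is unique and linear in $\mathbf b$, can the scalings be chosen independently of $\mathbf b$?*

Say that $f$ **induces** the matrix $G$ if, for every $\mathbf b$, the vector $G\mathbf b$ is the unique solution of (1.1). Taking $\mathbf b\in R(A)$ shows that $GA=E$. We obtain three sets of left inverses,

$$\mathcal G^{\{2\}}\subset\mathcal G^{\{sm\}}\subset\mathcal G^{\{F\}} .$$

They consist of the matrices $G_D$, the matrices induced by smooth norms, and the matrices induced by strictly isotone functions (the **isotone inverses**), respectively. The question is whether

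$$c\ell\,\mathcal G^{\{2\}}=c\ell\,\mathcal G^{\{F\}} . \tag{1.3}$$

The left side of (1.3) was recently studied by Holmes [8], who singles out a scale-invariant element of it. The work closest to the right side concerns norm-one projections, since a norm that induces $G$ makes $E-AG$ a contraction; see the survey [15]. Kalton and Wood [9] proved that, over the complex field, the range of a norm-one projection inherits a 1-unconditional basis. This fails over the reals [2]. Those results concern the norm on the range, whereas (1.3) asks which projections occur.

There are also general criteria in terms of arbitrarily long matrix products: for the infimum of the norm of a matrix over all absolute norms (Friedland [6]), and for a common paracontracting norm (Vladimirov, Elsner and Beyn [17]). Our criteria involve only finitely many minors or ranks. We know of no earlier treatment of (1.3).

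The results are arranged as follows.

- Section 2 determines $\mathcal G^{\{F\}}$ and $\mathcal G^{\{sm\}}$ in a neighborhood of $\mathcal G^{\{2\}}$. For almost every $A$ they contain all nearby left inverses. If $m\ge2n+3$, requiring a continuous positive definite Hessian of the squared norm, off the origin, leaves only $\mathcal G^{\{2\}}$.
- Section 3 shows that (1.3) holds exactly when some $DA$, $D\in\mathcal D_m$, is unimodular.
- Section 4 shows that $\mathcal G^{\{sm\}}=\mathcal G^{\{2\}}$ for integer matrices in general position that are tall enough, relative to the size of their entries. Thus, in fitting a straight line at 50 or more equally spaced nodes, every linear fit given by a smooth norm is a weighted least squares fit. For almost every choice of nodes this is false.
- Sections 5 and 6 treat minimum norm solutions and matrices of arbitrary rank.

## 2 A has full column-rank

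In Sections 2–4 we assume $A\in\mathbb R^{m\times n}_n$ and $m>n$. (If $m=n$, all three sets are $\{A^{-1}\}$.) Let $\mathcal L$ be the affine space of left inverses of $A$, of dimension $n(m-n)$. Write $F(\mathbf r):=f(|\mathbf r|)$. For $G\in\mathcal L$ we have $\mathbb R^m=N(G)\oplus R(A)$, so $f$ induces $G$ if and only if

$$F(\mathbf r)<F(\mathbf r+\mathbf v)\qquad\text{for all }\mathbf r\in N(G),\ \ \mathbf 0\ne\mathbf v\in R(A). \tag{2.1}$$

If $\Lambda$ and $T$ are nonsingular and $\Lambda$ is diagonal, the substitution

$$(A,\,G)\ \longmapsto\ (\Lambda AT,\ T^{-1}G\Lambda^{-1}) \tag{2.2}$$

preserves membership in each of the three sets. It also preserves the reflected ranks of $A$ and $G^T$.

We begin with necessary conditions.

**Lemma 2.1** Let $G\in\mathcal G^{\{F\}}$ and $|I|=n$.

(a) If $\det G_{*I}\ne0$, then $\det A_{I*}\det G_{*I}>0$.

(b) If $G\in\mathcal G^{\{sm\}}$ and $\det G_{*I}=0$, then $\det A_{I*}=0$.

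**Proof.** (a) Otherwise $A_{I*}G_{*I}$ has a nonpositive determinant, so $A_{I*}G_{*I}\mathbf z=-\lambda\mathbf z$ for some $\lambda\ge0$ and $\mathbf z\neq\mathbf 0$. Let $\mathbf b$ equal $\mathbf z$ on $I$ and zero elsewhere, and put $\mathbf r:=\mathbf b-AG\mathbf b\in N(G)$. Then $\mathbf r_I=(1+\lambda)\mathbf z$, so $|\mathbf r|\ge|\mathbf b|$. Since $AG\mathbf b=AG_{*I}\mathbf z\ne\mathbf 0$, this contradicts (2.1).

(b) Let the smooth norm $\nu$ induce $G$, and take $\mathbf 0\ne\mathbf r\in N(G)$ supported in $I$. The vector $\nabla\nu(\mathbf r)$ is nonzero. It is supported in $I$, because $\nu$ is even in each variable. By (2.1), $A^T\nabla\nu(\mathbf r)=\mathbf 0$, so the rows of $A_{I*}$ are dependent. □

**Lemma 2.2** If $G\in\mathcal G^{\{F\}}$, then $\rho_\Gamma(G^T)\le\rho_\Gamma(A)$ for every $\Gamma$.

**Proof.** Let $f$ induce $G$, and put $K:=N(G)$ and $U:=\sum_{S\in\Gamma}SR(A)$. For $\mathbf b$ near $\mathbf 0$ we have $F(\mathbf b)<\min_iF(\mathbf e_i)$. The closed set $\{F\le F(\mathbf b)\}$ then lies in the cube $[-1,1]^m$. Hence $F$ attains its minimum over $\mathbf b+U$, say at $\mathbf r$.

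For each $S\in\Gamma$, the point $\mathbf r$ minimizes $F$ over $\mathbf r+SR(A)$. Therefore $S\mathbf r$ minimizes $F$ over $S\mathbf r+R(A)$, and $S\mathbf r\in K$ by (2.1). So $\mathbf r\in K_\Gamma$ and $\mathbf b\in U+K_\Gamma$.

It follows that $U+K_\Gamma=\mathbb R^m$. Now use $\dim U=\rho_\Gamma(A)$ and (0.2). □

For a converse we must construct norms. The next lemma bends the Euclidean norm so that its gradient carries one arrangement of subspaces into another. Functions whose gradients are tangent to prescribed subspaces appear in [10], and convex bodies adapted to oblique projections in [5].

**Lemma 2.3** Let $W_0=\{\mathbf 0\},W_1,\dots,W_s$ be a family of distinct subspaces of $\mathbb R^m$, closed under intersection. There is $\varepsilon>0$ with the following property. Suppose the subspaces $V_0,\dots,V_s$ satisfy $\|P_{V_j}-P_{W_j}\|\le\varepsilon$ and

$$W_i\cap W_j=W_k\ \Longrightarrow\ V_i\cap V_j=V_k . \tag{2.3}$$

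Then there is a $C^1$ function $g$ on $\mathbb R^m$, homogeneous of degree 2, such that

$$\operatorname{Lip}(\nabla g-\mathrm{id})\le\tfrac12,\qquad \nabla g(V_j)\subset W_j\quad(0\le j\le s).$$

**Proof.** Number the $W_j$ by nondecreasing dimension. Throughout, $\varepsilon$ is small, and the constants in $O(\cdot)$ depend only on the family $(W_j)$. In particular $\dim V_j=\dim W_j$. We need two estimates.

First, $T_j:=P_{V_j}+(E-P_{W_j})=E+O(\varepsilon)$ is invertible. Hence $\mathbb R^m=V_j\oplus W_j^\perp$, and the projector on $V_j$ along $W_j^\perp$ is

$$\Pi_j=P_{V_j}T_j^{-1}=P_{W_j}+O(\varepsilon). \tag{2.4}$$

Its transpose is a projector with range $W_j$.

Second, let $d_i(\mathbf x):=\operatorname{dist}(\mathbf x,V_i)$. The quadratic form $d_i^2+d_j^2$ has matrix $2E-P_{V_i}-P_{V_j}$ and null space $V_i\cap V_j$. This matrix is within $2\varepsilon$ of $2E-P_{W_i}-P_{W_j}$, which has the same rank by (2.3). Its nonzero eigenvalues are therefore bounded away from zero, and

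$$\operatorname{dist}(\mathbf x,V_i\cap V_j)^2=O\big(d_i(\mathbf x)^2+d_j(\mathbf x)^2\big). \tag{2.5}$$

Starting from $g_0:=\frac12\|\mathbf x\|^2$, we construct $C^1$ functions $g_j$, homogeneous of degree 2, with

$$\operatorname{Lip}(\nabla g_j-\mathrm{id})=O(\varepsilon),\qquad\nabla g_j(V_i)\subset W_i\quad(i\le j). \tag{2.6}$$

Then $g_s$ proves the lemma. Suppose $g:=g_{j-1}$ is given, and write $\Pi:=\Pi_j$.

*Step 1: a correction along $V_j$.* Define

$$u(\mathbf x):=g(\Pi\mathbf x)+\tfrac12\|\mathbf x-\Pi\mathbf x\|^2-g(\mathbf x).$$

With $h:=g-g_0$ this reads

$$u(\mathbf x)=h(\Pi\mathbf x)-h(\mathbf x)-\mathbf x^T\Pi^T(E-\Pi)\mathbf x .$$

So $\operatorname{Lip}(\nabla u)=O(\varepsilon)$, by (2.4) and the induction hypothesis. For $\mathbf x\in V_j$,

$$u(\mathbf x)=0,\qquad \nabla g(\mathbf x)+\nabla u(\mathbf x)=\Pi^T\nabla g(\mathbf x)\in W_j . \tag{2.7}$$

Let $Z:=\bigcup_{i<j}(V_i\cap V_j)$ and $\delta(\mathbf x):=\operatorname{dist}(\mathbf x,Z)$. For $i<j$, the subspace $W_i\cap W_j$ is proper in $W_j$, so it equals $W_k$ for some $k<j$. If $\mathbf x\in V_i\cap V_j=V_k$, then $\nabla g(\mathbf x)\in W_k\subset W_j$, and (2.7) gives $\nabla u(\mathbf x)=\mathbf 0$. Thus $u$ and $\nabla u$ vanish on $Z$, and

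$$u=O(\varepsilon\delta^2),\qquad\nabla u=O(\varepsilon\delta). \tag{2.8}$$

*Step 2: a cutoff.* Outside $Z$ define

$$\chi:=\prod_{i<j}\frac{d_i^2}{d_i^2+d_j^2}.$$

This function is infinitely differentiable, homogeneous of degree 0, and has values in $[0,1]$. Its $i$-th factor is $\|\mathbf y\|^2/(\|\mathbf y\|^2+\|\mathbf z\|^2)$, evaluated at $\mathbf y=\mathbf x-P_{V_i}\mathbf x$, $\mathbf z=\mathbf x-P_{V_j}\mathbf x$. By homogeneity, the $l$-th derivatives of this factor are $O((d_i^2+d_j^2)^{-l/2})$ for $l=1,2$. By (2.5),

$$\nabla\chi=O(\delta^{-1}),\qquad\nabla^2\chi=O(\delta^{-2}). \tag{2.9}$$

Put $w:=\chi u$ outside $Z$ and $w:=0$ on $Z$. By (2.8) and (2.9) we have $w=O(\varepsilon\delta^2)$ and, outside $Z$,

$$\nabla w=\chi\nabla u+u\nabla\chi=O(\varepsilon\delta).$$

Hence $w$ is $C^1$, with $\nabla w=\mathbf 0$ on $Z$. The same estimates show that $\nabla w$ has local Lipschitz constant $O(\varepsilon)$ outside $Z$. A segment with an endpoint outside $Z$ meets $Z$ in finitely many points, so $\operatorname{Lip}(\nabla w)=O(\varepsilon)$ on all of $\mathbb R^m$.

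*Step 3.* Set $g_j:=g+w$. For $i<j$, the function $\chi$ takes its minimum value 0 on $V_i\setminus Z$, so $\nabla w=\mathbf 0$ on $V_i$. It takes its maximum value 1 on $V_j\setminus Z$, so $\nabla w=\nabla u$ on $V_j$. Together with (2.7), this proves (2.6). □

**Theorem 2.1** There is an open subset $\mathcal U$ of $\mathcal L$, containing $\mathcal G^{\{2\}}$, such that the following are equivalent for $G\in\mathcal U$:

(i) $G\in\mathcal G^{\{F\}}$;

(ii) $G\in\mathcal G^{\{sm\}}$;

(iii) $\rho_\Gamma(G^T)=\rho_\Gamma(A)$ for every $\Gamma$.

In (ii), the norm $\nu$ can be chosen so that $\nu^2$ is strongly convex and has a Lipschitz gradient.

**Proof.** It suffices to find a neighborhood of each $G_D$ on which the statement holds. By (2.2) we may take $D=E$, so that $G_D=A^\dagger$. The matrices $(A^\dagger)^T$ and $A$ have the same range, hence the same reflected ranks.

(ii) ⇒ (i) is clear.

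(i) ⇒ (iii): Ranks do not drop under small perturbations, so $\rho_\Gamma(G^T)\ge\rho_\Gamma(A)$ for $G$ near $A^\dagger$. Lemma 2.2 gives the reverse inequality.

(iii) ⇒ (ii): Put $K:=N(G)$ and $M:=N(A^\dagger)=N(A^T)$. By (0.2), $\dim K_\Gamma=\dim M_\Gamma$ for all $\Gamma$. Null spaces vary continuously on the matrices of a fixed rank. Hence all the norms $\|P_{K_\Gamma}-P_{M_\Gamma}\|$ are as small as we wish, if $G$ satisfies (iii) and is close enough to $A^\dagger$. Moreover,

$$M_\Gamma\subset M_\Delta\iff\dim M_{\Gamma\cup\Delta}=\dim M_\Gamma\iff\dim K_{\Gamma\cup\Delta}=\dim K_\Gamma\iff K_\Gamma\subset K_\Delta .$$

So the correspondence $M_\Gamma\mapsto K_\Gamma$ is well defined and respects intersections. Add $\{\mathbf 0\}$ to both families if necessary. Lemma 2.3 gives a function $g$ with $\nabla g(SK)\subset SM$ for all $S\in\mathcal S_m$. Average it:

$$\bar g(\mathbf x):=2^{-m}\sum_{S\in\mathcal S_m}g(S\mathbf x),\qquad\nabla\bar g(\mathbf x)=2^{-m}\sum_{S\in\mathcal S_m}S\,\nabla g(S\mathbf x).$$

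Then $\bar g$ is even in each variable and homogeneous of degree 2. Also $\operatorname{Lip}(\nabla\bar g-\mathrm{id})\le\frac12$, so $\bar g$ is strongly convex and $\nu:=\sqrt{2\bar g}$ is a smooth norm.

Finally, $\nabla\bar g(K)\subset M=R(A)^\perp$. Each $\mathbf r\in K$ is therefore the unique minimizer of $\bar g$ over $\mathbf r+R(A)$, which is (2.1). □

Call $A$ **generic** if each $\rho_\Gamma(A)$ is the largest value of $\rho_\Gamma$ on $\mathbb R^{m\times n}$. There are finitely many $\Gamma$, so the nongeneric matrices lie in a proper algebraic set.

**Corollary 2.1** If $A$ is generic, then $\mathcal G^{\{sm\}}$ contains a neighborhood of $\mathcal G^{\{2\}}$ in $\mathcal L$. Otherwise $\mathcal G^{\{F\}}$ lies in a proper algebraic subset of $\mathcal L$.

**Proof.** If $A$ is generic, (iii) holds near every $G_D$, because the reflected ranks can neither drop nor rise.

Otherwise $\rho_\Gamma(X)>\rho_\Gamma(A)$ for some $\Gamma$ and some $X$ near $A$. The left inverse $(X^TA)^{-1}X^T$ then violates the algebraic condition of Lemma 2.2. □

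The semialgebraic set $c\ell\,\mathcal G^{\{2\}}$ has dimension at most $m-1$. For generic $A$, the dimension of $\mathcal G^{\{sm\}}$ thus exceeds it by at least

$$n(m-n)-(m-1)=(n-1)(m-n-1).$$

**Remark 2.1** If $m\le2n+1$, every $A$ in general position is generic. To see this, put $M:=N(A^T)$. Multiplying $\Gamma$ by one of its elements, assume $E\in\Gamma$. For each $S\in\Gamma$, one of the two signs occupies a set $J_S$ of at most $n$ diagonal positions.

If $\mathbf r$ and $S\mathbf r$ lie in $M$, then so does the part of $\mathbf r$ supported in $J_S$, and that part must be zero. Conversely, if $\mathbf r$ vanishes on $J_S$, then $S\mathbf r=\pm\mathbf r$. Hence $M_\Gamma=\{\mathbf r\in M:\mathbf r_J=\mathbf 0\}$, where $J=\bigcup J_S$. Its dimension is $\max\{m-|J|-n,0\}$ for all matrices in general position, and some of these are generic. □

For $m\ge2n+3$, the regularity obtained in Theorem 2.1 cannot be raised to $C^2$ off the origin, unless $G\in\mathcal G^{\{2\}}$.

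**Theorem 2.2** Let $m\ge2n+3$. Let $\nu$ be an absolute norm such that, off the origin, $\nu^2$ is $C^2$ with positive definite Hessian. If $\nu$ induces $G$, then $G\in\mathcal G^{\{2\}}$.

**Proof.** Let $P=(p_{ij}):=AG$, and let $J$ be any set of at most $n+2$ indices. Since $\dim N(G)\ge n+3$, there is $\mathbf 0\ne\mathbf r\in N(G)$ with $\mathbf r_J=\mathbf 0$. Let $H=(h_{ij})$ be the Hessian of $\nu^2$ at $\mathbf r$.

By (2.1), $A^T\nabla(\nu^2)$ vanishes on $N(G)$. Differentiating along $N(G)$ gives $A^TH(E-P)=0$. Hence $P^TH=P^THP$, and $HP$ is symmetric. For $i\in J$, changing the sign of the $i$-th coordinate fixes both $\mathbf r$ and $\nu$, so $h_{ik}=0$ for $k\ne i$. Therefore

$$h_{ii}\,p_{ij}=h_{jj}\,p_{ji}\qquad(i,j\in J). \tag{2.10}$$

Join $i\ne j$ by an edge if $p_{ij}\ne0$. By (2.10) this defines an undirected graph, and the ratios $p_{ij}/p_{ji}$ on its edges are positive. Their product is 1 around every cycle of length at most $n+2$.

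If $i_1,\dots,i_l$ is a chordless cycle, the submatrix of $P$ with rows $i_1,\dots,i_{l-2}$ and columns $i_2,\dots,i_{l-1}$ is triangular and nonsingular. So $l\le n+2$. Splitting along chords shows that the product is 1 around every cycle.

Consequently there are $d_i>0$ with $d_ip_{ij}=d_jp_{ji}$ for all $i,j$. For $D:=\operatorname{diag}(d_i)$ we get $A^TDAG=A^TP^TD=A^TD$, that is, $G=G_D$. □

## 3 A is unimodular

We use the following classical fact.

**Lemma 3.1** ([16], [4]; see [12, Chapter 6]) Suppose no $DA$, $D\in\mathcal D_m$, is unimodular. Then $A$ has a set $J$ of $n-2$ rows, and four further rows, such that $J$ together with any two of the four is linearly independent. □

In matroid terms, a real matroid without a $U_{2,4}$ minor is regular, and the real representation of a regular matroid is unique up to scaling and change of basis.

Number the four rows $1,2,3,4$, and for $G\in\mathcal L$ put

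$$w_{ij}:=\det G_{*I}/\det A_{I*},\qquad I=J\cup\{i,j\}.$$

For $G=G_D$, the numbers $w_{ij}$ are a common multiple of the products $d_id_j$. Hence

$$w_{12}\,w_{34}=w_{13}\,w_{24}\qquad\text{for all }G\in c\ell\,\mathcal G^{\{2\}} . \tag{3.1}$$

**Theorem 3.1** $c\ell\,\mathcal G^{\{2\}}=c\ell\,\mathcal G^{\{F\}}$ if and only if $DA$ is unimodular for some $D\in\mathcal D_m$.

**Proof.** *Only if.* Suppose no $DA$ is unimodular, and take $J$ and the rows $1,\dots,4$ from Lemma 3.1. These four rows define pairwise independent functionals on the plane $N(A_{J*})$. After scaling and renumbering them, we can choose coordinates $(\alpha,\gamma)$ in that plane in which they are

$$\alpha+\gamma t_i,\qquad t_1<t_2<t_3<t_4 .$$

The subspace

$$K:=\{\mathbf r:\ \mathbf r_J=\mathbf 0,\ \ r_1+r_2=0,\ \ r_3+r_4=0\}$$

has codimension $n$ and meets $R(A)$ only in $\mathbf 0$. So $K=N(G)$ for some $G\in\mathcal L$.

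Since $\mathbf e_1-\mathbf e_2\in K$, we have $w_{12}=0$. No nonzero vector of $K$ is supported in $J\cup\{1,3\}$ or in $J\cup\{2,4\}$, so $w_{13}w_{24}\ne0$. By (3.1), $G\notin c\ell\,\mathcal G^{\{2\}}$.

To see that $G$ is isotone, put

$$\begin{aligned}\varphi(\mathbf r)&:=\max\{|r_1|,|r_2|\}+\max\{|r_3|,|r_4|\},\\ \psi(\mathbf v)&:=\tfrac12\big(|v_1+v_2|+|v_3+v_4|-|v_1-v_2|-|v_3-v_4|\big).\end{aligned}$$

The identity $2\max\{|a|,|b|\}=|a+b|+|a-b|$ gives

$$\varphi(\mathbf r+\mathbf v)-\varphi(\mathbf r)\ge\psi(\mathbf v)\qquad(\mathbf r\in K).$$

Let $\mathbf 0\ne\mathbf v\in R(A)$ with $\mathbf v_J=\mathbf 0$. Then $v_i=\alpha+\gamma t_i$ for $i\le4$, with $(\alpha,\gamma)\ne(0,0)$. From $|v_1+v_2|+|v_3+v_4|\ge|\gamma|(t_3+t_4-t_1-t_2)$ we get $\psi(\mathbf v)\ge|\gamma|(t_3-t_2)$. If $\gamma=0$, then $\psi(\mathbf v)=2|\alpha|$. In both cases $\psi(\mathbf v)>0$.

By compactness of the unit sphere of $R(A)$, there are $\mu,\eta>0$ such that

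$$\psi(\mathbf v)+\mu\|\mathbf v_J\|_1>\eta\|\mathbf v\|_1\qquad\text{for all }\mathbf 0\ne\mathbf v\in R(A).$$

The strictly isotone norm $F(\mathbf r):=\varphi(\mathbf r)+\mu\|\mathbf r_J\|_1+\eta\|\mathbf r\|_1$ then satisfies (2.1).

*If.* We adapt the usual uniqueness proof for representations of regular matroids, allowing zero entries. By (2.2), assume $A$ is unimodular. Let $G\in\mathcal G^{\{F\}}$, and renumber so that $\det G_{*I}\ne0$ for $I=\{1,\dots,n\}$. By Lemma 2.1(a), $A_{I*}$ is nonsingular, and we may assume $A_{I*}=E$. Then $\det G_{*I}>0$, and

$$A=\begin{pmatrix}E\\X\end{pmatrix},\qquad G=(B^TA)^{-1}B^T,\qquad B:=\big(G_{*I}^{-1}G\big)^T=\begin{pmatrix}E\\Y\end{pmatrix}.$$

All minors of $X$ are $0$ or $\pm1$. By Lemma 2.1(a), if a minor of $Y$ is nonzero, then the corresponding minor of $X$ is nonzero and has the same sign.

Consider the bipartite graph that joins the row $i\in\{n+1,\dots,m\}$ to the column $j\in I$ when $X_{ij}\ne0$. On its edges $Y_{ij}=y_{ij}X_{ij}$ with $y_{ij}\ge0$, and elsewhere $Y_{ij}=0$. Every cycle splits into two alternating sets of edges. We claim:

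$$\text{the products of the }y_{ij}\text{ over these two sets are equal.} \tag{3.2}$$

For a chordless cycle, the corresponding minor of $X$ has exactly two nonzero terms, each $\pm1$. They must cancel. So the minor of $Y$ vanishes too, which gives (3.2).

A chord $e$ cuts a cycle into two paths. Let $a_k,b_k$ be the products, along path $k$, over the two alternating sets. By induction on the length, and with suitable numbering, $a_1=y_eb_1$ and $b_2=y_ea_2$. Hence $a_1a_2=b_1b_2$, proving (3.2).

Applying (3.2) to the edges with $y_{ij}>0$, we find $d_1,\dots,d_m>0$ such that $y_{ij}=d_i/d_j$ on these edges. Allow these edges to be traversed in both directions, and the edges with $y_{ij}=0$ only from row to column. Let $\tau_k$ be the number of vertices reachable from $k$, including $k$ itself.

If $y_{ij}>0$, then $\tau_i=\tau_j$. If $y_{ij}=0$, then $\tau_i>\tau_j$. For otherwise a path from $j$ to $i$ would close a cycle whose zero edges all lie in one alternating set, contrary to (3.2).

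Let $D(t):=\operatorname{diag}(d_kt^{\tau_k})$. As $t\downarrow0$,

$$B_t:=D(t)\,A\,D(t)_{II}^{-1}\ \longrightarrow\ B .$$

Therefore $G_{D(t)}=(B_t^TA)^{-1}B_t^T\to G$. □

**Example 3.1** Fit a straight line at the nodes $-3,-1,1,3$. The inverse constructed above passes the line through the centroid of the first two data points and the centroid of the last two. This is Wald's method of group averages [18]. For $v_i=\alpha+\gamma t_i$,

$$\psi(\mathbf v)=2\max\{|\alpha|,2|\gamma|\}-2|\gamma|\ \ge\ \tfrac15\|\mathbf v\|_1 .$$

So for all data, Wald's line is the unique best fit in the norm

$$6\max\{|r_1|,|r_2|\}+6\max\{|r_3|,|r_4|\}+\|\mathbf r\|_1 .$$

By Lemma 1.1 it is, for each $\mathbf b$, a limit of weighted least squares lines. By (3.1), no one sequence of weights serves for all $\mathbf b$.

## 4 A has integer entries

Sign matrices can store the binary digits of the entries of $A$. When $A$ has enough rows, Lemma 2.2 then determines $G$ up to scaling. We use Rado's theorem in its defect form.

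**Lemma 4.1** ([14], [13]) Let $\mathcal T_1,\dots,\mathcal T_m$ be nonempty finite subsets of a vector space. The largest dimension spanned by a choice of one vector from each $\mathcal T_j$ is

$$\min_{J\subset\{1,\dots,m\}}\Big(\dim\operatorname{span}\bigcup_{j\in J}\mathcal T_j+m-|J|\Big).\qquad\square$$

**Lemma 4.2** Let $\beta\ge0$ be an integer and $d:=2(\beta+1)n$. There is a linear map $\Phi$ of $\mathbb R^d$ onto $\mathbb R^n$ with the following property. If a subspace $V\subset\mathbb R^n$ is spanned by integer vectors with entries in $[-2^\beta,2^\beta]$, then $\Phi^{-1}(V)$ is spanned by vectors with entries $\pm1$.

**Proof.** Let $\mathbf c:=(1,1,2,4,\dots,2^{\beta-1})^T\in\mathbb R^{\beta+1}$, with $\mathbf c=(1)$ if $\beta=0$. Each entry after the first is the sum of its predecessors, so $\mathbf c^\perp$ has a basis with entries $0,\pm1$. Also, each integer in $[0,2^\beta]$ is the sum of a subset of the entries of $\mathbf c$.

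It follows that the space $\{T\in\mathbb R^{n\times(\beta+1)}:T\mathbf c\in V\}$ is spanned by matrices with entries $0,\pm1$. Indeed, such matrices span the kernel of $T\mapsto T\mathbf c$, and each of the given spanning vectors of $V$ has such a preimage.

Identify $\mathbb R^d$ with the pairs $(U,U')$ of $n\times(\beta+1)$ matrices, and put $\Phi(U,U'):=\frac12(U+U')\mathbf c$. Every matrix with entries $0,\pm1$ is the average of two $\pm1$ matrices. The pairs with average zero are spanned by the $\pm1$ pairs $(U,-U)$. The lemma follows. □

**Theorem 4.1** Let $A$ be in general position, with rows $\mathbf a_j^T$, and let $\beta\ge0$ be an integer. Suppose each $\mathbf a_j^\perp$ is spanned by integer vectors with entries in $[-2^\beta,2^\beta]$. (This holds if the entries of $A$ are integers in that interval.) If

$$m\ge2(\beta+1)n^2+n, \tag{4.1}$$

then every $G\in\mathcal G^{\{F\}}$ with $G^T$ in general position belongs to $\mathcal G^{\{2\}}$. In particular, $\mathcal G^{\{sm\}}=\mathcal G^{\{2\}}$.

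**Proof.** Let $\mathbf g_j$ be the columns of $G$. Take $d$ and $\Phi$ from Lemma 4.2, and put $C:=\Phi^T\in\mathbb R^{d\times n}_n$. The hyperplane $(C\mathbf a_j)^\perp=\Phi^{-1}(\mathbf a_j^\perp)$ is spanned by the set $\Omega_j$ of its $\pm1$ vectors.

Choose any $\boldsymbol\omega_j\in\Omega_j$, $1\le j\le m$. For $1\le k\le d$, let $S_k\in\mathcal S_m$ have the $k$-th entry of $\boldsymbol\omega_j$ in position $(j,j)$. Row $j$ of $(S_1A,\dots,S_dA)$ lists the entries of the $d\times n$ matrix $\boldsymbol\omega_j\mathbf a_j^T$. These matrices are all orthogonal to $C$ in the trace inner product, so they span at most $dn-1$ dimensions. By Lemma 2.2, the same is true of the matrices $\boldsymbol\omega_j\mathbf g_j^T$.

This holds for every choice of the $\boldsymbol\omega_j$. By Lemma 4.1 there is a set $J$ such that

$$\dim\operatorname{span}\{\boldsymbol\omega\mathbf g_j^T:\ j\in J,\ \boldsymbol\omega\in\Omega_j\}\le dn-1-(m-|J|).$$

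The orthogonal complement of this span is

$$\mathcal Y:=\{Y\in\mathbb R^{d\times n}:\ Y\mathbf g_j\text{ is a multiple of }C\mathbf a_j\text{ for all }j\in J\},$$

and so

$$1+m-|J|\le\dim\mathcal Y\le dn . \tag{4.2}$$

By (4.1), $|J|\ge n+1$.

Suppose $Y\in\mathcal Y$ has rank $k$, where $0<k<n$. For each $j\in J$, either $\mathbf g_j\in N(Y)$ or $C\mathbf a_j\in R(Y)$. By general position, the first happens at most $n-k$ times and the second at most $k$ times. This contradicts $|J|>n$.

Hence every nonzero $Y\in\mathcal Y$ is injective. For a fixed $j\in J$, the map $Y\mapsto Y\mathbf g_j$ then embeds $\mathcal Y$ in a line. Now (4.2) gives $\dim\mathcal Y=1$ and $|J|=m$.

Take $0\ne Y\in\mathcal Y$. Then $YG=CA^T\Lambda$ for some $\Lambda=\operatorname{diag}(\lambda_j)$, so $G=TA^T\Lambda$ with $T:=Y^\dagger C$. By Lemma 2.1(a),

$$\det T\cdot\prod_{j\in I}\lambda_j>0\qquad\text{whenever }|I|=n .$$

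Comparing sets $I$ that differ in one index shows that all $\lambda_j$ have the same sign. Replacing $Y$ by $-Y$ if necessary, we have $\Lambda\in\mathcal D_m$. Then $GA=E$ gives $G=G_\Lambda$.

The last assertion follows from Lemma 2.1(b). □

For $n\ge2$, Theorem 3.1 and (3.1) show that the assumption on $G^T$ cannot be omitted. For $2\le n\le m-2$, Remark 2.1 shows that the conclusion fails when $m\le2n+1$. We do not know the best bound in (4.1).

**Corollary 4.1** Let $2\le n\le m-2$, and let $A=A(\mathbf t)$ have rows $(1,t_j,\dots,t_j^{n-1})$, with distinct nodes $t_j$.

(a) If the nodes are equally spaced and $m\ge2n^2\lceil\log_2m\rceil+n$, then $\mathcal G^{\{sm\}}=\mathcal G^{\{2\}}$. For $n=2$ this covers all $m\ge50$.

(b) For all $\mathbf t$ outside a proper algebraic subset of $\mathbb R^m$, we have $\mathcal G^{\{sm\}}\not\subset c\ell\,\mathcal G^{\{2\}}$.

**Proof.** (a) An affine change of the nodes is a substitution (2.2). So we may assume the nodes are integers with $|t_j|\le m/2$. The vectors $t_j\mathbf e_k-\mathbf e_{k+1}$, $1\le k<n$, span $\mathbf a_j^\perp$. Apply Theorem 4.1 with $\beta+1=\lceil\log_2m\rceil$.

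(b) For $\mathbf t$ outside a proper algebraic set, all reflected ranks of $A(\mathbf s)$ are constant for $\mathbf s$ near $\mathbf t$. By Theorem 2.1,

$$G:=\big(A(\mathbf s)^TA(\mathbf t)\big)^{-1}A(\mathbf s)^T\in\mathcal G^{\{sm\}}$$

for all $\mathbf s$ close enough to $\mathbf t$. Take $J=\{5,\dots,n+2\}$. By the Vandermonde formula, the identity in (3.1) holds for this $G$ only if $(s_1,\dots,s_4)$ and $(t_1,\dots,t_4)$ have the same cross-ratio. Moving $s_1$ alone makes it fail. □

## 5 A has full row-rank

Now let $A\in\mathbb R^{m\times n}_m$. A strictly isotone $f$ **induces** the right inverse $G$ if, for every $\mathbf b$, the vector $G\mathbf b$ is the unique solution of

$$\min_{\mathbf x}\ \{f(|\mathbf x|):\ A\mathbf x=\mathbf b\}.$$

Define $\mathcal G_{\{F\}}$ and $\mathcal G_{\{sm\}}$ accordingly. Weighted sums of squares give

$$\mathcal G_{\{2\}}:=\{DA^T(ADA^T)^{-1}:\ D\in\mathcal D_n\}.$$

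**Theorem 5.1** (a) $c\ell\,\mathcal G_{\{2\}}=c\ell\,\mathcal G_{\{F\}}$ if and only if $AD$ is unimodular for some $D\in\mathcal D_n$.

(b) For right inverses $G$ in some neighborhood of $\mathcal G_{\{2\}}$, membership in $\mathcal G_{\{F\}}$ and membership in $\mathcal G_{\{sm\}}$ are each equivalent to

$$\dim R(G)_\Gamma=\dim R(A^T)_\Gamma\qquad\text{for all }\emptyset\ne\Gamma\subset\mathcal S_n .$$

**Proof.** The case $m=n$ is trivial. Otherwise, let the columns of $Z$ be a basis of $N(A)$. The relation

$$GA+ZG'=E$$

is an affine bijection between the right inverses $G$ of $A$ and the left inverses $G'$ of $Z$, and $N(G')=R(G)$.

A function $f$ induces $G$ exactly when $F(\mathbf r)<F(\mathbf r+\mathbf v)$ for all $\mathbf r\in R(G)$ and $\mathbf 0\ne\mathbf v\in N(A)$. By (2.1), this says that $f$ induces $G'$. So the three sets for $A$ correspond to the three sets for $Z$.

Since $N(Z^T)=R(A^T)$, part (b) follows from Theorem 2.1 and (0.2).

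The columns of $D^{-1}Z$ are a basis of $N(AD)$. Hence the maximal minors of $D^{-1}Z$ are proportional, up to signs, to the complementary maximal minors of $AD$. Part (a) now follows from Theorem 3.1. □

## 6 The general case

Let $A\in\mathbb R^{m\times n}_r$, $r>0$, and consider the two-stage problem of [11, §4]:

$$\min\ \big\{f_2(|\mathbf x|):\ \mathbf x\in\arg\min_{\mathbf x}f_1(|A\mathbf x-\mathbf b|)\big\}. \tag{6.1}$$

A pair of strictly isotone functions $(f_1,f_2)$ **induces** $G$ if, for every $\mathbf b$, all first-stage minimizers have the same residual and $G\mathbf b$ is the unique solution of (6.1). Let $\mathcal G^{\{F\}}_{\{F\}}$ be the set of these matrices. Weighted sums of squares give the set $\mathcal G^{\{2\}}_{\{2\}}$ of weighted Moore–Penrose inverses with positive diagonal weights.

**Theorem 6.1** $c\ell\,\mathcal G^{\{2\}}_{\{2\}}=c\ell\,\mathcal G^{\{F\}}_{\{F\}}$ if and only if $D_1AD_2$ is unimodular for some $D_1\in\mathcal D_m$ and $D_2\in\mathcal D_n$.

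**Proof.** Factor $A=A_1A_2$, with $A_1\in\mathbb R^{m\times r}_r$ and $A_2\in\mathbb R^{r\times n}_r$. Let $(f_1,f_2)$ induce $G$.

The unique minimizer of $f_1(|A_1\mathbf y-\mathbf b|)$ is $\mathbf y=A_2G\mathbf b$. So $f_1$ induces the left inverse $G_1:=A_2G$ of $A_1$. For $\mathbf b=A_1\mathbf y$, the first-stage minimizers are the solutions of $A_2\mathbf x=\mathbf y$. So $f_2$ induces the right inverse $G_2:=GA_1$ of $A_2$, and $G=G_2G_1$. Conversely, if $f_1$ and $f_2$ induce $G_1$ and $G_2$, then the pair induces $G_2G_1$. Thus

$$\mathcal G^{\{F\}}_{\{F\}}=\mathcal G_{\{F\}}(A_2)\,\mathcal G^{\{F\}}(A_1),\qquad\mathcal G^{\{2\}}_{\{2\}}=\mathcal G_{\{2\}}(A_2)\,\mathcal G^{\{2\}}(A_1).$$

The product $G_2G_1$ depends continuously on its factors, and the continuous map $G\mapsto(A_2G,GA_1)$ recovers them. So the two closures agree if and only if the corresponding closures agree for both $A_1$ and $A_2$.

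By Theorems 3.1 and 5.1(a), this happens exactly when some $D_1A_1$ and some $A_2D_2$ are unimodular. That is equivalent to the unimodularity of $D_1AD_2$, because

$$\det(D_1AD_2)_{IJ}=\det(D_1A_1)_{I*}\,\det(A_2D_2)_{*J}\qquad(|I|=|J|=r).\qquad\square$$
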